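\documentclass{article}

\usepackage[numbers,square]{natbib}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathop{\mathrm{Var}}\nolimits}
\newcommand{\eps}{\varepsilon}
\newcommand{\ds}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{The maximum of the Gaussian $1/f^{\alpha}$-noise with arbitrary frequencies: rigidity and a sharp lower bound for $\alpha<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We place the $n$ modes of the Gaussian $1/f^{\alpha}$-noise, $\alpha<1$, at arbitrary distinct positive integer frequencies. We give a necessary and sufficient condition for the maximum to obey the Gumbel law with the usual normalization, up to a bounded shift. We find the asymptotically least possible shift and prove that it is attained only if all but $o(n)$ frequencies lie in a progression $q,2q,\ldots,nq$. If the normalized maximum is at most $K\log\log n$ with probability bounded away from zero, then most frequencies lie in a small generalized arithmetic progression of rank at most $2K+1$.
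\end{abstract}

\section{Introduction and statement of the results}\label{sec:main}
In the Gaussian $1/f^{\alpha}$-noise, the frequencies are consecutive integers and the variance of a mode depends monotonically on its frequency. Kabluchko~\cite{kab} used both properties to prove a Gumbel limit law for the maximum when $\alpha<1$. In this paper we keep the variances and let the frequencies be arbitrary. We ask for which frequencies the limit law survives, and whether any choice makes the maximum smaller.

To fix the notation, let $R:(0,\infty)\to[0,\infty)$ be regularly varying at $+\infty$ with index $-\alpha$, where $-\infty<\alpha<1$. This assumption is in force throughout the paper. We do not require $R$ to be monotone. Given distinct positive integers $\lambda=(\lambda_1,\ldots,\lambda_n)$, which may depend on $n$ in any way, put
\begin{equation}\label{eq:def}
\xi(t)=\sum_{k=1}^n\sqrt{w_k}\,(U_k\sin(\lambda_kt)+V_k\cos(\lambda_kt)),
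\qquad w_k=\frac{R(k)}{R(1)+\dots+R(n)}.
\end{equation}
Here $U_k,V_k$ are independent standard Gaussian variables and $t$ ranges over $\T=\R/2\pi\Z$. The normalized maximum is
$$
Z_n^{\lambda}=\ell\Big(\sup_{t\in\T}\xi(t)-\ell\Big),\qquad \ell=\sqrt{2\log n}.
$$
The theorem of~\cite{kab} says that if $\lambda_k=k$ and $R$ is eventually monotone, then
\begin{equation}\label{eq:kab}
\lim_{n\to\infty}\P[Z_n^\lambda\leq z]=\exp\Big(-\sqrt{\tfrac{1-\alpha}{3-\alpha}}\;e^{-z}\Big),\qquad z\in\R.
\end{equation}
Our first result describes all frequencies for which~\eqref{eq:kab} holds up to the value of the constant. We write $\ds{x}$ for the distance from $x$ to $2\pi\Z$.

\begin{theorem}\label{theo:char}
For every sequence of frequency vectors $\lambda=\lambda^{(n)}$, the following conditions are equivalent.
\begin{enumerate}
\item\label{c:1} There is a bounded sequence $\kappa_n>0$ such that $\P[Z_n^\lambda\leq z]-\exp(-\kappa_ne^{-z})\to0$ for every $z\in\R$.
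\item\label{c:2} $\liminf_{n\to\infty}\P[Z_n^\lambda\leq z]>0$ for some $z\in\R$.
\item\label{c:3} There are $q=q_n\in\N$ and $G=G_n\subset\{1,\ldots,n\}$ such that
\begin{equation}\label{eq:arith}
q\mid\lambda_k\ \text{ for }k\in G,\qquad
\sum_{k\in G}w_k\lambda_k^2=O(q^2n^2),\qquad
\sum_{k\notin G}w_k=O\Big(\frac1{\log n}\Big),
\end{equation}
and the sum $Y$ of the terms in~\eqref{eq:def} with $k\notin G$ satisfies
\begin{equation}\label{eq:rem}
\E\sup_{t:\,\ds{qt}\leq 1/(n\ell)}Y(t)=O(1/\ell).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:1}
If $\max_k\lambda_k=O(n)$, then condition~\ref{c:3} holds with $q=1$ and $Y=0$. If $R=1$, one may also move $O(\sqrt{n/\log n})$ of the frequencies $1,\ldots,n$ to arbitrary places. On the other hand, moving $[n^{2/3}]$ of them onto a lacunary sequence preserves~\eqref{eq:arith} but, by Sidon's theorem, makes the maximum of order at least $n^{1/6}$. Hence~\eqref{eq:rem} cannot be omitted.
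\end{example}

Next we find the least possible maximum. Define
$$
\begin{aligned}
\lambda_k^*&=k, & \kappa_*^2&=\frac{1-\alpha}{3-\alpha} &&\text{if }0\leq\alpha<1,\\
\lambda_k^*&=n+1-k, & \kappa_*^2&=\frac{2}{(2-\alpha)(3-\alpha)} &&\text{if }\alpha<0.
\end{aligned}
$$

\begin{theorem}\label{theo:lower}
\textup{(a)} For every $z\in\R$, with the supremum taken over all vectors of $n$ distinct positive integers,
$$
\lim_{n\to\infty}\sup_\lambda\P[Z_n^\lambda\leq z]
=\lim_{n\to\infty}\P[Z_n^{\lambda^*}\leq z]=\exp(-\kappa_*e^{-z}).
$$
\textup{(b)} Suppose that $\P[Z_n^\lambda\leq z]\to\exp(-\kappa_*e^{-z})$ for some $z$. Then there are $q=q_n\in\N$ such that all but $o(n)$ of the frequencies belong to $\{q,2q,\ldots,nq\}$. If $\alpha\neq0$, then in addition, for every $\eps>0$, we have $|\lambda_k-q\lambda_k^*|\leq\eps qn$ for all but $o(n)$ indices $k$.
\end{theorem}

Thus, for $0\leq\alpha<1$, the law~\eqref{eq:kab} is an asymptotic stochastic lower bound for every choice of frequencies, with exactly the same constant. Part~(a) also shows that in this range~\eqref{eq:kab} holds without the monotonicity of $R$.

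Our last result concerns maxima that exceed the minimum by $O(\log\log n)$ on the scale of $Z_n^\lambda$. By a \textit{progression of rank $r$} we mean a set
$$
Q=\{x_1q_1+\dots+x_rq_r:\ x_i\in\Z,\ |x_i|\leq N_i\},\qquad q_i,N_i\in\N,
$$
in which all the sums are distinct.

\begin{theorem}\label{theo:inverse}
Fix $K,\delta,\eta>0$. For all sufficiently large $n$, all $\lambda$ and all $z\in[0,K\log\log n]$, the following statements hold.

\textup{(a)} If $\P[Z_n^\lambda\leq z]\geq\delta$, then all but at most $\eta n$ frequencies lie in a progression $Q$ of rank $r\leq2K+1$ with
$$
\#Q\cdot(\log n)^{(r-1)/2}\leq Cne^z,\qquad C=C(R,K,\delta,\eta).
$$

\textup{(b)} If all frequencies lie in a progression $Q$ of rank $r$, then
$$
\P[Z_n^\lambda>z]\leq C(r)\,\frac{\#Q\cdot(\log n)^{(r-1)/2}}{ne^z}.
$$
\end{theorem}

\begin{example}\label{ex:2}
Let $R=1$, fix $r\geq2$, and for $n=h^r$ take the frequencies $x_1+x_2n+\dots+x_rn^{r-1}$ with $1\leq x_i\leq h$. Then $Z_n^\lambda-\frac{r-1}2\log\log n$ is tight; see Section~\ref{sub:inverse}. So every rank occurs, and each additional generator costs $\frac12\log\log n$.
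\end{example}

\begin{remark}
For consecutive frequencies, the study of the maximum goes back to Salem and Zygmund~\cite{sz} and Hal\'asz~\cite{hal73}. For arbitrary frequencies, the theory of Marcus and Pisier~\cite[Ch.~VII]{mp} bounds the expected maximum from below in terms of the decreasing rearrangement of the coefficients, up to a constant factor. If $R=1$, the Brascamp--Lieb inequality (see~\cite{ss} and~\cite[Thm.~1]{cdp}) shows that $\sup\xi$ stochastically dominates the maximum of $2n$ independent standard Gaussian variables. This gives $Z_n^\lambda\geq-\frac12\log\log n-O(1)$ in probability. These are the closest lower bounds that we know, and they give no information on the frequencies that come close to the minimum. Arithmetic progressions are known to be extremal in related deterministic problems, namely for the even moments of exponential sums~\cite[Ch.~X]{hlp} and, asymptotically, for the measure of their large values~\cite{yudin}.
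\end{remark}

\begin{remark}
The condition in Theorem~\ref{theo:lower}(b) is only necessary, as Example~\ref{ex:1} shows. We do not treat $\alpha\geq1$, and we do not know whether the monotone arrangement minimizes the maximum for each fixed $n$.
\end{remark}

Below, $c$ and $C$ denote positive constants, not always the same, that do not depend on $n$. All statements are meant for sufficiently large $n$.

\section{Method of the proof}\label{sec:method}

If the maximum is small, a second moment estimate shows that the covariance is very close to $1$ on a large set. By Fourier duality, most frequencies then lie in a set whose iterated sumsets grow slowly, and such a set is contained in a progression. We borrow the duality step from the work of Hal\'asz~\cite{hal77} and of Nguyen and Vu~\cite{nv} on the Littlewood--Offord problem. The last step is the following result, see~\cite[Thm.~3.2]{nv}. We write $hA=A+\dots+A$, with $h$ summands.

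\begin{theorem}[\cite{nv}]\label{theo:nv}
For every $\gamma>0$ there is $C_\gamma$ with the following property. Let $A\neq\{0\}$ be a finite set of integers containing $0$, and let $\#(hA)\leq h^\gamma\#A$ for some integer $h\geq2$. Then $A$ is contained in a progression $Q$ of rank $r\leq C_\gamma$ with $\#Q\leq C_\gamma h^{-r}\#(hA)$.
\end{theorem}

In the case of rank one, we choose the difference of the progression to be as large as possible. We can then compare $\xi$ with a dilation of the polynomial
$$
T_m(t)=m^{-1/2}\sum_{k=1}^m(U_k\sin(kt)+V_k\cos(kt)).
$$
The only case of~\eqref{eq:kab} that we use is $R=1$, in the following equivalent form.

\begin{theorem}[\cite{kab}]\label{theo:flat}
If $m\sim\sqrt3\,\omega n$ with $\omega>0$, and $u=\ell+(z+o(1))/\ell$, then $\P[\sup T_m\leq u]\to\exp(-\omega e^{-z})$.
\end{theorem}

Let $\Phi$ be the standard Gaussian distribution function and $\Psi=1-\Phi$. For two standard Gaussian variables with correlation $y$, the indicators of exceeding the level $u$ have covariance
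$$
\Gamma_u(y)=\int_0^y\frac{e^{-u^2/(1+x)}}{2\pi\sqrt{1-x^2}}\,dx.
$$
We need the normal comparison lemma in the following form. If $(\xi_i)$ and $(\zeta_i)$ are centered Gaussian vectors with unit variances and correlations $\rho_{ij}$ and $\tilde\rho_{ij}$, then
\begin{equation}\label{eq:normal}
\P[\max_i\xi_i\leq u]-\P[\max_i\zeta_i\leq u]\leq\sum_{i<j}\big(\Gamma_u(\rho_{ij})-\Gamma_u(\tilde\rho_{ij})\big)^+.
\end{equation}
This is what the proof of~\cite[Thm.~4.2.1]{llr} gives. Indeed, the derivative of the probability with respect to one correlation $y$ is $\Gamma_u'(y)$ times a conditional probability, and one integrates along the segment joining the two matrices. Singular matrices follow by continuity.

We also use Gaussian concentration, the Sudakov--Fernique inequality and Sudakov's minoration; see~\cite[Ch.~3]{lt}. Finally, Ehrhard's inequality~\cite{ehr} implies that $x\mapsto\Phi^{-1}(\P[\sup_I\xi\leq x])$ is concave for every compact $I\subset\T$. This will identify the limit law in Theorem~\ref{theo:char}.

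\section{Facts about regularly varying weights}\label{sec:facts}

Write $w(I)=\sum_{k\in I}w_k$. By Karamata's theorem and the uniform convergence theorem~\cite{bgt}, the probability densities $x\mapsto nw_{\lceil nx\rceil}$ on $(0,1]$ converge pointwise to $f(x)=(1-\alpha)x^{-\alpha}$. By Scheff\'e's lemma they converge in $L^1$. Since $f$ is positive and integrable, for any sets of indices $I_n$,
\begin{equation}\label{eq:small}
w(I_n)\to0\quad\text{if and only if}\quad\#I_n=o(n).
\end{equation}
In particular, there is $c_0>0$ such that
\begin{equation}\label{eq:c0}
w(I)\geq1/2\quad\text{implies}\quad\#I\geq c_0n.
\end{equation}
For $x\in[0,1]$ let $F(x)$ be the largest integral of $f$ over a set of measure $x$. Thus $F(x)=x^{1-\alpha}$ if $\alpha\geq0$, and $F(x)=1-(1-x)^{1-\alpha}$ if $\alpha<0$. Then
\begin{equation}\label{eq:F}
\max_{\#I\leq xn}w(I)\leq F(x)+o(1),\qquad
\frac1{n^2}\sum_{k=1}^nw_k(\lambda_k^*)^2\to\int_0^1x^2\,dF(x)=\kappa_*^2.
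\end{equation}

Let $\mu$ be the uniform probability measure on $\T$, and let $\rho(t)=\sum_kw_k\cos(\lambda_kt)$ be the covariance function of $\xi$. Fix $s\in(1,2]$ with $\alpha s<1$ and put $p=s/(s-1)\geq2$. Karamata's theorem applied to $R^s$ gives $\sum_kw_k^s\leq Cn^{1-s}$. Since the frequencies are distinct, the Hausdorff--Young inequality yields
\begin{equation}\label{eq:HY}
\int_\T|\rho|^p\,d\mu\leq C/n,
\end{equation}
uniformly in $\lambda$. This estimate takes the place of the pointwise decay of correlations used in~\cite{kab}. By Parseval's identity it also holds for the covariance of $T_m(qt)$, for any $q\in\N$ and $m\geq cn$.

We will work at levels $u=\ell+z/\ell$ with $|z|\leq K\log\log n$. Uniformly in this range,
\begin{equation}\label{eq:level}
\Psi(u)\sim\frac{e^{-z}}{\sqrt{2\pi}\,n\ell},\qquad e^{-u^2}=n^{-2+o(1)}.
\end{equation}
For every $\delta\in(0,1)$ there is $\gamma>0$ such that any covariance satisfying~\eqref{eq:HY} also satisfies
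\begin{equation}\label{eq:far}
\int_{\{\rho\leq1-\delta\}}|\Gamma_u(\rho)|\,d\mu=O(n^{-2-\gamma}).
\end{equation}
To see this, use $|\Gamma_u(y)|\leq|y|e^{-u^2/(1+y^+)}$ and put $\beta=\delta/(4p)$. The set where $|\rho|\leq n^{-\beta}$ contributes at most $n^{-2-\beta+o(1)}$. The rest of the domain has measure at most $Cn^{\delta/4-1}$, and there the integrand is at most $n^{-2/(2-\delta)+o(1)}\leq n^{-1-\delta/2+o(1)}$. So one can take $\gamma=\beta/2$.

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{theo:inverse}}\label{sub:inverse}

The function $d(t)=\sqrt{1-\rho(t)}=2^{-1/2}\|\xi(t)-\xi(0)\|_2$ is even and subadditive. Let $B(\eps)=\{t:d(t)\leq\eps\}$ and $\eps_j=\min(j/u,1/4)$. Consider the sojourn time $L=\mu\{t:\xi(t)>u\}$. We have $\E L=\Psi(u)$ and $\Var L=\int\Gamma_u(\rho)\,d\mu$. Since $\Psi(x)e^{x^2/2}$ is decreasing, for $t\in B(1/4)$ we have
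$$
\Gamma_u(\rho(t))\leq\P[\xi(0)+\xi(t)>2u]=\Psi\Big(u\sqrt{\tfrac2{1+\rho(t)}}\Big)\leq\Psi(u)e^{-u^2d(t)^2/4}.
$$
Outside $B(1/4)$ we use~\eqref{eq:far}. Together with Chebyshev's inequality, this gives
\begin{equation}\label{eq:second}
\P[Z_n^\lambda\leq z]\leq\frac{\Var L}{(\E L)^2}\leq\frac1{\Psi(u)}\sum_{j\geq1}e^{-(j-1)^2/4}\mu(B(\eps_j))+o(1),
\end{equation}
uniformly in $\lambda$ and $|z|\leq K\log\log n$.

We now pass to the dual side. Given $\eps\in(0,1/4]$, put $B=B(\eps)$ and define
$$
\|m\|=\Big(\frac1{\mu(B)}\int_B(1-\cos(mt))\,d\mu(t)\Big)^{1/2},\qquad S(x)=\{m\in\Z:\|m\|\leq x\}.
$$
The function $\|\cdot\|$ is subadditive and vanishes only at $0$. In particular, $hS(x)\subset S(hx)$. Averaging the inequality $d^2\leq\eps^2$ over $B$ gives
\begin{equation}\label{eq:dual1}
\sum_{k=1}^nw_k\|\lambda_k\|^2\leq\eps^2.
\end{equation}
The $m$-th Fourier coefficient of the indicator of $B$ is $\mu(B)(1-\|m\|^2)$, so Parseval's identity gives
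\begin{equation}\label{eq:dual2}
\#S(1/2)\leq2/\mu(B).
\end{equation}
By~\eqref{eq:dual1} and~\eqref{eq:c0}, the set $S(2\eps)$ contains $0$ and at least $c_0n$ frequencies. Since $\#(hA)\geq h(\#A-1)$ for finite $A\subset\Z$, we get
\begin{equation}\label{eq:dual3}
\#S(x)\geq c_0n\Big\lfloor\frac x{2\eps}\Big\rfloor\geq\frac{c_0nx}{4\eps},\qquad x\geq2\eps.
\end{equation}
Comparing~\eqref{eq:dual2} and~\eqref{eq:dual3}, and then using~\eqref{eq:second} and~\eqref{eq:level}, we obtain
\begin{equation}\label{eq:ball}
\mu(B(\eps))\leq\frac{C\eps}n\quad(0<\eps\leq1/4),\qquad
\frac{\Var L}{(\E L)^2}\leq Ce^z+o(1).
\end{equation}

Assume now that $\P[Z_n^\lambda\leq z]\geq\delta$. Since $\sum_je^{j-(j-1)^2/4}<\infty$, it follows from~\eqref{eq:second} that $\mu(B(\eps_j))\geq ce^j\Psi(u)$ for some $j\geq1$. By~\eqref{eq:ball}, $e^j/j\leq Ce^z$. Hence $j=O(\log\log n)$, and $j$ is bounded if $z$ is fixed. From now on we define $\|\cdot\|$ and $S$ with $\eps=\eps_j=j/u$. Then~\eqref{eq:dual2} gives
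\begin{equation}\label{eq:S}
\#S(1/2)\leq Cnu\,e^{z-j}.
\end{equation}

To prove part~(a), we may assume $\eta\leq1/2$. By~\eqref{eq:small} there is $\theta>0$ such that $w(I)\leq\theta^2$ implies $\#I\leq\eta n$. By~\eqref{eq:dual1}, the set $A=S(\eps/\theta)$ contains all but at most $\eta n$ frequencies. Let $h=\lfloor\theta/(2\eps)\rfloor$, so that $h\geq cu/j=(\log n)^{1/2-o(1)}$. Then $hA\subset S(1/2)$, and
$$
\#(hA)\leq Cnu\,e^{z-j}\leq Cn(\log n)^{K+1/2}\leq h^{2K+2}\#A.
$$
Theorem~\ref{theo:nv} gives a progression $Q\supset A$ of bounded rank $r$ with
$$
\#Q\leq Ch^{-r}nu\,e^{z-j}\leq Cj^re^{-j}\,nu^{1-r}e^z\leq Cnu^{1-r}e^z.
$$
Since $\#Q\geq n/2$ and $e^z\leq(\log n)^K$, we have $r\leq2K+1$ for large $n$. This proves~(a).

For fixed $z$ the same argument gives more.

\begin{lemma}\label{lem:rank1}
If $z$ is fixed and $\P[Z_n^\lambda\leq z]\geq\delta>0$ along a sequence of values of $n$, then along this sequence there are $q$ and $G$ satisfying~\eqref{eq:arith}.
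\end{lemma}

\begin{proof}
Now $\eps$ is of order $1/\ell$, and $\#S(1/2)\leq Cn/\eps$ by~\eqref{eq:S}. Let $h$ be a large fixed integer and $A=S(1/(2h))$. By~\eqref{eq:dual3},
$$
\#(hA)\leq Cn/\eps\leq C'h\,\#A,
$$
where $C'$ does not depend on $h$. If $h\geq C'$, Theorem~\ref{theo:nv} applies with $\gamma=2$ and gives $Q\supset A$ with $\#Q\leq C_2C'h^{1-r}\#A$. Choosing also $h>C_2C'$ forces $r=1$. Hence, for some $q\in\N$, all elements of $A$ are multiples of $q$ of absolute value at most $Cqn/\eps$.

Let $m\in A$ be positive and put $i=\lfloor1/(2h\|m\|)\rfloor\geq1/(4h\|m\|)$. Then $im\in A$, and so $m\leq Cqn\|m\|/\eps$. Take $G=\{k:\lambda_k\in A\}$. By~\eqref{eq:dual1}, $\sum_{k\in G}w_k\lambda_k^2\leq Cq^2n^2$ and $\sum_{k\notin G}w_k\leq4h^2\eps^2$.
\end{proof}

For part~(b) we need a standard local estimate.

\begin{lemma}\label{lem:cell}
Let $u\geq1$, and let $\zeta$ be a continuous centered Gaussian process with unit variance on a compact set. If $\E\sup\zeta\leq a/u$, then $\P[\sup\zeta>u]\leq C(a)\Psi(u)$.
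\end{lemma}

\begin{proof}
Fix a point $t_0$, and let $y(t)$ be the correlation of $\zeta(t)$ and $\zeta(t_0)$. Since $\E\max(\zeta(t),\zeta(t_0))=\sqrt{(1-y(t))/\pi}$, we have $1-y(t)\leq\pi a^2/u^2$. The process $\zeta(t)-y(t)\zeta(t_0)$ is independent of $\zeta(t_0)$ and has variance at most $C/u^2$. Its supremum $W\geq0$ satisfies $\E W\leq C/u$. By Gaussian concentration, $\E e^{2uW}\leq C$.

Now $\sup\zeta\leq|\zeta(t_0)|+W$. Also $\Psi(u-x)\leq e^{2ux}\Psi(u)$ for $x\geq0$, because $-\Psi'/\Psi\leq2u$ on $(-\infty,u]$. Therefore $\P[\sup\zeta>u]\leq2\E\Psi(u-W)\leq C\Psi(u)$.
\end{proof}

Suppose that $\lambda_k=\sum_ix_{ki}q_i$ with $|x_{ki}|\leq N_i$. Replacing $\lambda_kt$ by $\sum_ix_{ki}t_i$ in~\eqref{eq:def} defines a stationary process $\zeta$ on $\T^r$ with $\xi(t)=\zeta(q_1t,\ldots,q_rt)$. It satisfies
$$
\E(\zeta(t_1,\ldots,t_r)-\zeta(t_1',\ldots,t_r'))^2\leq r\sum_iN_i^2(t_i-t_i')^2.
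$$
By the Sudakov--Fernique comparison with a linear process, the expected supremum of $\zeta$ over a box with sides $1/(N_iu)$ is at most $r^{3/2}/u$. The torus is covered by $C(r)u^r\#Q$ such boxes. Lemma~\ref{lem:cell} and~\eqref{eq:level} now prove~(b).

We can also verify Example~\ref{ex:2}. There $|\rho(t)|\leq\prod_{i=1}^r|D_h(n^{i-1}t)|$, where $D_h(x)=\sin(hx/2)/(h\sin(x/2))$. If $1/u\leq\eps\leq1/4$ and $t\in B(\eps)$, then $\ds{n^{i-1}t}\leq C\eps/h$ for every $i$. Since $\eps/h\geq1/n$, it follows that $\mu(B(\eps))\leq C\eps^r/n$. By~\eqref{eq:second}, $\P[Z_n^\lambda\leq z]\leq Ce^z(\log n)^{-(r-1)/2}+o(1)$. Part~(b) bounds the other tail.

\subsection{Proof of Theorem~\ref{theo:lower}}\label{sub:lower}

The modulus $q$ in~\eqref{eq:arith} need not account for all approximate periods of $\xi$. The next lemma corrects this.

\begin{lemma}\label{lem:modulus}
Suppose that~\eqref{eq:arith} holds along a sequence of values of $n$. Then there are a subsequence, a fixed $b\in\N$ and a probability measure $\nu$ on $[0,\infty)$ such that, with $\bar q=bq$ and $\kappa(\nu)^2=\int x^2\,d\nu$, the following statements hold along the subsequence.
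\begin{enumerate}
\item[(i)] $w\{k:\bar q\nmid\lambda_k\}\to0$, and $\nu_n=\sum_kw_k\delta_{\lambda_k/(\bar qn)}$ converges weakly to $\nu$.
\item[(ii)] $\kappa(\nu)\geq\kappa_*$, with equality only if $\nu$ is the measure $dF$ on $[0,1]$.
\item[(iii)] For every $\omega\in(0,\kappa(\nu))$ there is $\delta\in(0,1)$ such that, for large $n$,
$$
\rho(t)>1-\delta\quad\text{implies}\quad\rho(t)\leq1-\tfrac12\omega^2n^2\ds{\bar qt}^2.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Call $b\in\N$ admissible if $w\{k:bq\nmid\lambda_k\}\to0$ along some subsequence. The number $1$ is admissible. By~\eqref{eq:arith} there is $a$ such that the frequencies not exceeding $aqn$ have weight at least $3/4$. So~\eqref{eq:c0} shows that $an/b\geq c_0n$ for every admissible $b$. Take the largest admissible $b$ and a corresponding subsequence. The measures $\nu_n$ are tight by~\eqref{eq:arith}, and a further subsequence gives~(i).

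At most $xn$ frequencies are multiples of $\bar q$ smaller than $x\bar qn$. By~(i) and~\eqref{eq:F}, $\nu([0,x))\leq F(x)$ for $x\in[0,1]$. Thus $\nu$ stochastically dominates $dF$, which proves~(ii).

To prove~(iii), put $|t|_n=n\ds{\bar qt}$. If $\bar q\mid\lambda_k$, then $\cos(\lambda_kt)=\cos(x|t|_n)$ with $x=\lambda_k/(\bar qn)$. Hence, for every fixed $a$,
\begin{equation}\label{eq:dupper}
d(t)^2\leq\tfrac12a^2|t|_n^2+2\nu_n([a,\infty))+o(1),
\end{equation}
uniformly in $t$. For a lower bound, choose $a$ with $\int_{[0,a)}x^2\,d\nu>\omega^2$. Keep only the multiples of $\bar q$ below $a\bar qn$, and use $1-\cos y\geq\frac12y^2(1-y^2/12)$. The two bounds show that there is $\eta>0$ such that, for large $n$,
\begin{equation}\label{eq:local}
|t|_n\leq\eta\quad\text{implies}\quad\tfrac12\omega^2|t|_n^2\leq d(t)^2\leq1/64.
\end{equation}
If~(iii) fails, then along a subsequence there are points $t_n$ with $d(t_n)\to0$ and $|t_n|_n>\eta$.

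The set $I=\{t:|t|_n\leq\eta/2\}$ has measure $\eta/(2\pi n)$. For every fixed $J$, the translates $I+jt_n$, $0\leq j\leq J$, eventually lie in $B(1/4)$, which has measure at most $C/n$. If $J$ is large, two of them intersect. Thus $|jt_n|_n\leq\eta$ for some $1\leq j\leq J$, and we may assume that $j$ does not depend on $n$. Since $d(jt_n)\to0$, \eqref{eq:local} gives $|jt_n|_n\to0$.

Consequently, there are points $t_n'$ with $j\bar qt_n'\in2\pi\Z$ and $|t_n-t_n'|_n\to0$. By~\eqref{eq:dupper}, $d(t_n')\to0$. Passing to a subsequence, we may assume that $\bar qt_n'$ is a fixed element of $\T$, of some finite order $b'$. We have $b'\geq2$ because $|t_n|_n>\eta$. Every frequency $\lambda_k$ that is divisible by $\bar q$ but not by $b'\bar q$ contributes at least $w_k(1-\cos(2\pi/b'))$ to $d(t_n')^2$. So $bb'$ is admissible, which contradicts the choice of $b$.
\end{proof}

The next lemma shows that it suffices to compare covariances where they are close to $1$.

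\begin{lemma}\label{lem:compare}
For each $n$, let $\xi$ and $\zeta$ be continuous stationary centered Gaussian processes on $\T$ with unit variance, whose covariances $\rho$ and $\tilde\rho$ satisfy~\eqref{eq:HY}. Assume that $\zeta(t)=T(qt)$, where $q\in\N$ and $T$ is a trigonometric polynomial of degree $O(n)$. Assume also that, for some fixed $\delta\in(0,1)$, we have $\rho(t)\leq\tilde\rho(t)$ whenever $\rho(t)>1-\delta$. Then, for $u=\ell+O(1/\ell)$,
$$
\P[\sup\xi\leq u]\leq\P[\sup\zeta\leq u+\ell^{-2}]+o(1).
$$
\end{lemma}

\begin{proof}
Take $N=\lceil n\log^3n\rceil$ independent uniform points $t_i\in\T$, independent of the processes, and apply~\eqref{eq:normal} conditionally on these points. The pair $(i,j)$ contributes only if $\tilde\rho(t_i-t_j)<\rho(t_i-t_j)\leq1-\delta$. Each difference $t_i-t_j$ is uniform. Hence~\eqref{eq:far}, applied to both covariances, gives
$$
\P[\sup\xi\leq u]\leq\P[\max_i\zeta(t_i)\leq u]+O(N^2n^{-2-\gamma}).
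$$
The error term tends to $0$.

The points $qt_i$ are also independent and uniform. So, with probability tending to $1$, every point of $\T$ is within $1/(n\log n)$ of one of them. By Rice's formula, $\sup|T|\leq2\ell$ with probability tending to $1$, and then $\sup|T''|\leq Cn^2\ell$ by Bernstein's inequality. Since $T'$ vanishes at the maximum point, on these events $\sup\zeta-\max_i\zeta(t_i)\leq C\ell/\log^2n<\ell^{-2}$.
\end{proof}

Fix $z$ and let $u=\ell+z/\ell$. Consider any frequency vectors and any subsequence along which $\P[Z_n^\lambda\leq z]$ has a positive limit. Apply Lemmas~\ref{lem:rank1} and~\ref{lem:modulus}, fix $\omega\in(0,\kappa(\nu))$, and put $m=\lfloor\sqrt3\,\omega n\rfloor-1$. The covariance of $T_m(\bar qt)$ is at least
$$
1-\tfrac16(m+1)^2\ds{\bar qt}^2\geq1-\tfrac12\omega^2n^2\ds{\bar qt}^2.
$$
By Lemma~\ref{lem:modulus}(iii), we can apply Lemma~\ref{lem:compare} with $\zeta(t)=T_m(\bar qt)$. Using Theorem~\ref{theo:flat} and letting $\omega\uparrow\kappa(\nu)$, we obtain
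\begin{equation}\label{eq:key}
\lim\P[Z_n^\lambda\leq z]\leq\exp(-\kappa(\nu)e^{-z})\leq\exp(-\kappa_*e^{-z}).
\end{equation}
Since the frequencies were arbitrary, $\limsup_n\sup_\lambda\P[Z_n^\lambda\leq z]\leq\exp(-\kappa_*e^{-z})$.

Now let $\lambda=\lambda^*$, $\omega>\kappa_*$ and $m=\lceil\sqrt3\,\omega n\rceil$. The covariance $\rho_m$ of $T_m$ satisfies $|\rho_m(t)|\leq\pi/(m|t|)$ for $|t|\leq\pi$, and $\rho_m(x/m)\to(\sin x)/x$ locally uniformly. So for every $\eta>0$ there is $\delta>0$ such that $\rho_m(t)>1-\delta$ implies $m|t|\leq\eta$. If $\eta$ is small enough, then for such $t$ we get from~\eqref{eq:F} that
$$
1-\rho_m(t)\geq\frac{m^2t^2}6\Big(1-\frac{\eta^2}{12}\Big)\geq\frac{t^2}2\sum_kw_k(\lambda_k^*)^2\geq1-\rho(t).
$$
Apply Lemma~\ref{lem:compare} to the pair $(T_m,\xi)$ at the level $u-\ell^{-2}$. By Theorem~\ref{theo:flat}, $\liminf\P[Z_n^{\lambda^*}\leq z]\geq\exp(-\omega e^{-z})$. Letting $\omega\downarrow\kappa_*$ completes the proof of~(a).

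We turn to~(b). Let $\Delta_n(q)$ be the proportion of frequencies outside $\{q,\ldots,nq\}$. If $\alpha\neq0$, add to it the quantity $\frac1n\sum_k\min(1,|\lambda_k-q\lambda_k^*|/(qn))$. We must show that $\inf_q\Delta_n(q)\to0$, and it suffices to show this along some subsequence of any given subsequence.

Choose $\bar q$ and $\nu$ as above. By~\eqref{eq:key}, $\kappa(\nu)=\kappa_*$, so $\nu=dF$. For $x\in(0,1]$, the set $I_x=\{k:\bar q\mid\lambda_k,\ \lambda_k\leq x\bar qn\}$ therefore satisfies $\#I_x\leq xn$ and $w(I_x)\to F(x)$. Taking $x=1$ and using~\eqref{eq:small}, we see that all but $o(n)$ frequencies lie in $\{\bar q,\ldots,n\bar q\}$.

Let $\alpha\neq0$ and $x<1$. Then $f$ is strictly monotone, and there is $\theta>0$ such that $E^*=\{f>\theta\}$ has length $x$. Let $E$ be the union of the intervals $(\frac{k-1}n,\frac kn]$, $k\in I_x$. Since $E$ has measure at most $x$,
$$
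\int_{E\triangle E^*}|f-\theta|=\int_{E^*}(f-\theta)-\int_E(f-\theta)\leq F(x)-\int_Ef\to0.
$$
As $f\neq\theta$ almost everywhere, the measure of $E\triangle E^*$ tends to $0$. In other words, $I_x$ differs from $\{k:\lambda_k^*\leq xn\}$ by $o(n)$ indices. Using this for $x=1/J,\ldots,(J-1)/J$, we get $|\lambda_k-\bar q\lambda_k^*|\leq\bar qn/J$ for all but $o(n)$ indices. Since $J$ is arbitrary, $\Delta_n(\bar q)\to0$. This proves~(b).

\subsection{Proof of Theorem~\ref{theo:char}}\label{sub:char}

Condition~\ref{c:1} clearly implies condition~\ref{c:2}. Suppose that $q$ and $G$ satisfy~\eqref{eq:arith}. Let $D=\{t:\ds{qt}\leq1/(n\ell)\}$, and call the translates of $D$ \textit{cells}. The circle is covered by $Cn\ell$ cells. We can write $\xi(t)=T(qt)+Y(t)$, where $T$ is a stationary trigonometric polynomial, independent of $Y$, with $\E T'(0)^2=O(n^2)$. Integrating $T'$ shows that $\E\sup_D|T(qt)-T(0)|=O(1/\ell)$. Therefore~\eqref{eq:rem} is equivalent to
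\begin{equation}\label{eq:cellsup}
\E\sup_D\xi=O(1/\ell).
\end{equation}
It also follows from~\eqref{eq:arith} that $1-\rho=O(\ell^{-2})$ on $D$.

\medskip\noindent\textit{Condition~\ref{c:2} implies condition~\ref{c:3}.}
Lemma~\ref{lem:rank1} gives~\eqref{eq:arith}. Suppose that $\ell\,\E\sup_D\xi\to\infty$ along a subsequence. The variable
$$
W_t=\sup_{s\in D}\big(\xi(t+s)-\rho(s)\xi(t)\big)
$$
is independent of $\xi(t)$. It has mean $a_n=\E\sup_D\xi+O(\ell^{-2})$ and, by Gaussian concentration, variance $O(\ell^{-2})$. Hence $\P[W_t<a_n/2]\to0$.

Fix $y\in\R$ and put $u=\ell+y/\ell$. The set of points $t$ with $\xi(t)>u$ and $W_t<a_n/2$ has expected measure $o(\Psi(u))$. By~\eqref{eq:ball}, $L\geq\Psi(u)/2$ with probability at least $1-Ce^y-o(1)$. So, with probability at least $1-Ce^y-o(1)$, some $t$ satisfies $\xi(t)>u$ and $W_t\geq a_n/2$. On this event $\sup\xi\geq(1-C\ell^{-2})u+a_n/2$, that is, $Z_n^\lambda\geq y-C+\ell a_n/2$. Letting $n\to\infty$ and then $y\to-\infty$, we see that $Z_n^\lambda\to\infty$ in probability along the subsequence. This contradicts condition~\ref{c:2}.

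\medskip\noindent\textit{Condition~\ref{c:3} implies condition~\ref{c:1}.}
Fix $z$ and let $u=\ell+z/\ell$. By~\eqref{eq:cellsup} and Lemma~\ref{lem:cell}, for large $n$,
\begin{equation}\label{eq:celltail}
\P[\sup_D\xi>u]\leq\frac{Ce^{-z}}{n\ell},
\end{equation}
where $C$ does not depend on $z$. Together with Theorem~\ref{theo:lower}(a), this shows that $Z_n^\lambda$ is tight. Consider a subsequence along which it converges in law, with limiting distribution function $H$. It suffices to prove that $H(z)=\exp(-\kappa e^{-z})$ for some $\kappa\in(0,\infty)$, since condition~\ref{c:1} then holds with $\kappa_n=-\log\P[Z_n^\lambda\leq0]$. We may assume that the conclusions of Lemma~\ref{lem:modulus} hold along this subsequence.

We first show that few pairs of cells are appreciably correlated. Fix $\eps>0$ and put $\mathcal B=\{t:|\rho(t)|>\eps\ell^{-2}\}$. Let $\eps'>0$ be small. By~\eqref{eq:rem} and Sudakov's minoration, $D$ can be partitioned into $C(\eps')$ Borel sets on each of which $\|Y(s)-Y(s')\|_2\leq\eps'/\ell$. Divide each of them into $O(\ell^2)$ parts on which $\ds{q(s-s')}\leq1/(n\ell^3)$. Since $\mu(D)=1/(\pi n\ell)$, one part $E$ has measure at least $c/(n\ell^3)$. For $s,s'\in E$ and any $t$, the Cauchy--Schwarz inequality gives
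\begin{align*}
|\rho(t+s)-\rho(t+s')|
&\leq\|T(qs)-T(qs')\|_2+\|Y(0)\|_2\,\|Y(s)-Y(s')\|_2\\
&\leq C\ell^{-3}+C\eps'\ell^{-2}\leq\tfrac12\eps\ell^{-2}.
\end{align*}
Fix $s_0\in E$. For $t\in\mathcal B$, the set $t-s_0+E$ is thus contained in $\{|\rho|>\frac12\eps\ell^{-2}\}$, which has measure at most $C\ell^{2p}/n$ by~\eqref{eq:HY}. So a maximal family of disjoint sets $t_i+E$ with $t_i\in\mathcal B$ has $n^{o(1)}$ members. By maximality, the sets $t_i+D-D$ cover $\mathcal B$. It follows that
\begin{equation}\label{eq:cover}
\{(t,t'):t-t'\in\mathcal B\}\ \text{ is covered by $n^{1+o(1)}$ products of two cells.}
\end{equation}

Next we prove that the maxima over separated blocks are asymptotically independent. Fix $m\geq2$ and a small $\beta>0$, and let
$$
I_i=\big\{t:\bar qt\in[2\pi(i-1)/m,\ 2\pi i/m-\beta]\ \text{modulo }2\pi\big\},\qquad1\leq i\leq m.
$$
By Lemma~\ref{lem:modulus}(iii), there is $\delta\in(0,1)$ such that $\rho(t-t')\leq1-\delta$ whenever $t$ and $t'$ lie in different blocks. Take independent copies $\xi_1,\ldots,\xi_m$ of $\xi$, independent of $\xi$, and for $\tau\in[0,1]$ put $\xi^\tau=\sqrt\tau\,\xi+\sqrt{1-\tau}\,\xi_i$ on $I_i$. On each block, $\xi^\tau$ has the law of $\xi$. Between different blocks its covariance is $\tau\rho$.

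Let $\mathcal A_\tau$ be the event that $\xi^\tau(t)\geq u$ and $\xi^\tau(t')\geq u$ for some $t,t'$ in different blocks with $t-t'\in\mathcal B$. On the intersection of $I_i\times I_j$, $i\neq j$, with a product of two cells, the process $\xi^\tau(t)+\xi^\tau(t')$ has variance at most $4-2\delta$ and expected supremum $O(1/\ell)$. Gaussian concentration and~\eqref{eq:cover} give, uniformly in $\tau$,
$$
\P[\mathcal A_\tau]\leq n^{1+o(1)}\,n^{-2/(2-\delta)}\leq n^{-\delta/2+o(1)}.
$$

Let $g:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,u]$ and to $0$ on $[u+\beta/\ell,\infty)$, with $|g'|\leq2\ell/\beta$. We claim that
\begin{equation}\label{eq:interp}
\Big|\E\prod_{i=1}^mg(\sup_{I_i}\xi)-\prod_{i=1}^m\E g(\sup_{I_i}\xi)\Big|
\leq\frac{4m^2\ell^2}{\beta^2}\Big(\eps\ell^{-2}+\sup_\tau\P[\mathcal A_\tau]\Big).
\end{equation}
Indeed, replace the blocks by finite subsets, and the maxima by the smooth maxima $M_i=\theta^{-1}\log\sum_{t\in I_i}e^{\theta\xi^\tau(t)}$. Only the covariances between different blocks depend on $\tau$, so Gaussian integration by parts gives
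$$
\frac d{d\tau}\E\prod_ig(M_i)=\sum_{i<j}\E\Big[g'(M_i)g'(M_j)\prod_{k\neq i,j}g(M_k)\sum_{t\in I_i,\,t'\in I_j}\pi_i(t)\pi_j(t')\rho(t-t')\Big],
$$
where $\pi_i(t)=e^{\theta(\xi^\tau(t)-M_i)}$ are probability weights. As $\theta\to\infty$, these weights concentrate on the maximum points. A term then vanishes unless both maxima are at least $u$. In that case, outside $\mathcal A_\tau$, the maximum points satisfy $|\rho(t-t')|\leq\eps\ell^{-2}$. Integrating in $\tau$ proves~\eqref{eq:interp} for finite subsets, and the general case follows from the continuity of $\xi$.

Since $\eps$ is arbitrary, the left-hand side of~\eqref{eq:interp} tends to $0$. By~\eqref{eq:celltail}, the probability that $\xi$ exceeds $u$ in the gaps between the blocks is at most $Cm\beta e^{-z}$ for large $n$. The blocks are translates of each other. Letting $n\to\infty$ and then $\beta\to0$, we conclude that at every continuity point $z$ of $H$,
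\begin{equation}\label{eq:root}
\P\big[\xi(t)\leq\ell+z/\ell\ \text{ whenever }\bar qt\in[0,2\pi/m]\text{ modulo }2\pi\big]\to H(z)^{1/m}.
\end{equation}

The set of points $t$ in~\eqref{eq:root} is covered by $Cn\ell/m$ cells, so $H(z)^{1/m}\geq1-Ce^{-z}/m$ by~\eqref{eq:celltail}. Write $H=e^{-\Lambda}$. Letting $m\to\infty$ and using Theorem~\ref{theo:lower}(a), we get
\begin{equation}\label{eq:two}
\kappa_*e^{-z}\leq\Lambda(z)\leq Ce^{-z}.
\end{equation}
By~\eqref{eq:root} and Ehrhard's inequality, $\Phi^{-1}(e^{-\Lambda/m})$ is concave on the set of continuity points of $H$, for every $m\geq2$. The Gaussian tail asymptotics give
$$
\sqrt{2\log m}\,\big(\Phi^{-1}(e^{-\Lambda(z)/m})-\Phi^{-1}(e^{-1/m})\big)\to-\log\Lambda(z),\qquad m\to\infty.
$$
Hence $z+\log\Lambda(z)$ is convex on a dense subset of $\R$. It is bounded by~\eqref{eq:two}, so it is constant. Thus $H(z)=\exp(-\kappa e^{-z})$ for some $\kappa\in[\kappa_*,C]$, and Theorem~\ref{theo:char} is proved.

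\begin{thebibliography}{99}

\bibitem{bgt} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \textit{Regular Variation}. Cambridge University Press, 1987.

\bibitem{cdp} W.-K. Chen, N. Dafnis and G. Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \textit{Adv. Math.}, 280:643--689, 2015.

\bibitem{ehr} A. Ehrhard. Sym\'etrisation dans l'espace de Gauss. \textit{Math. Scand.}, 53:281--301, 1983.

\bibitem{hal73} G. Hal\'asz. On a result of Salem and Zygmund concerning random polynomials. \textit{Studia Sci. Math. Hungar.}, 8:369--377, 1973.

\bibitem{hal77} G. Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \textit{Period. Math. Hungar.}, 8:197--211, 1977.

\bibitem{hlp} G.~H. Hardy, J.~E. Littlewood and G. P\'olya. \textit{Inequalities}. Cambridge University Press, 2nd edition, 1952.

\bibitem{kab} Z. Kabluchko. The maximum of the Gaussian $1/f^\alpha$-noise in the case $\alpha<1$. arXiv:1010.1902, 2010.

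\bibitem{llr} M.~R. Leadbetter, G. Lindgren and H. Rootz\'en. \textit{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.

\bibitem{lt} M. Ledoux and M. Talagrand. \textit{Probability in Banach Spaces}. Springer, 1991.

\bibitem{mp} M.~B. Marcus and G. Pisier. \textit{Random Fourier Series with Applications to Harmonic Analysis}. Princeton University Press, 1981.

\bibitem{nv} H. Nguyen and V. Vu. Optimal inverse Littlewood--Offord theorems. \textit{Adv. Math.}, 226:5298--5319, 2011.

\bibitem{sz} R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. \textit{Acta Math.}, 91:245--301, 1954.

\bibitem{ss} G. Schechtman and M. Schmuckenschl\"ager. A concentration inequality for harmonic measures on the sphere. In \textit{Geometric Aspects of Functional Analysis (Israel, 1992--1994)}. Birkh\"auser, 1995.

\bibitem{yudin} A.~A. Yudin. The measure of the large values of the modulus of a trigonometric sum (in Russian). In \textit{Number-Theoretic Studies in the Markov Spectrum and in the Structural Theory of Set Addition}. Kalinin State University, 1973.

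\end{thebibliography}
\end{document}
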